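# How Many Particles Do Rank Statistics Select? Long-Run Behaviour of Adaptive Particle Filters under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elvira, Míguez and Djurić adapt the number of particles $M$ by ranking each observation among $K$ fictitious ones and testing windows of $W$ ranks for uniformity. We ask which values of $M$ this feedback selects in the long run. We treat bootstrap filters with multinomial resampling and fixed $K$, for correctly specified, time-homogeneous, strongly mixing models with scalar observations, a positive likelihood and finite $\chi^2$-information per observation. Given any history of ranks, the next rank is uniform up to a discounted sum of recent values of $1/M$. Consequently, the long-run distribution of $M$ under the doubling and halving rule is within constant factors of a power law that does not involve the model. We also identify a model constant $\Lambda$ that governs the power of the test, and give conditions under which it is positive. If $\Lambda>0$, the thresholds favour halving and the lower bound on $M$ is large enough, then for long windows and a cap well above $\sqrt W$, the variable $M/\sqrt{\Lambda W}$ follows a universal law on its dyadic grid. Finally, if $\Lambda>0$, some rank-based rule that stays bounded for an exact filter can sustain a nondecreasing schedule $m_t$ if and only if $\sum_t m_t^{-2}=\infty$.

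**Index Terms:** Particle filtering, adaptive complexity, rank statistics, convergence assessment, relative entropy.

## I. Introduction

### A. Background

A particle filter [3] with $M$ particles has errors of order $M^{-1/2}$, with a constant that is rarely known. Proposals for choosing $M$ from the output of the filter include divergence criteria [4] and variance estimators [5].

The scheme of Elvira, Míguez and Djurić [1], which builds on [6], relies only on ranks. The filter simulates $K$ fictitious observations and records how many fall below the real one. For an exact filter these ranks are i.i.d. uniform, a fact also used to verify ensemble forecasts [7], [8]. Every $W$ steps, Pearson's test is applied to the latest ranks. A small p-value doubles $M$ and a large one halves it.

It is shown in [1] that, at a fixed time, the law of the rank given the particles tends to the uniform law. The proof gives at best the rate $M^{-1/2+\epsilon}$. The sequel [2] bounds the filtering error in terms of the current number of particles, assuming mixing and likelihoods bounded above and below. It also proves a converse for exactly uniform ranks, and observes in simulations that $M$ stabilizes. These theorems do not describe the values of $M$ that the feedback produces.

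Nor does the general theory of particle filters. Time-uniform error bounds and $O(1/M)$ bias bounds are classical [9]–[11]. Recent work treats the forgetting of the particle system [12] and non-compact models [13], [14]. Those results concern a prescribed number of particles. A feedback rule calls for the law of the next rank *given all earlier ranks*. This conditioning event has exponentially small probability, and it is correlated with the Monte Carlo error.

### B. Contributions

We work with the model of Section II under strong mixing. Items 1–4 assume finite $\chi^2$-information between a state and its observation.

1. **The information in the ranks.** For every rule and every history, the next rank is uniform up to $C\sum_{s\le t}\lambda^{t-s}/M_s$, where $\lambda<1$ (Theorem 1). Thus $o(M^2)$ ranks cannot distinguish an $M$-particle filter from an exact one. With a different rate function, Theorem 1 holds for every positive likelihood.
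2. **The exact first-order term.** We compute the $1/M$ term of the mean rank histogram. Pearson's statistic is asymptotically noncentral $\chi^2$ with parameter $\Lambda W/M^2$ (Theorem 2). The scale $M^2$ is therefore sharp when $\Lambda>0$, which we verify for two classes of models (Proposition 1).
3. **The number of particles selected.** Under the rule of [1], the mean cost stays bounded as the cap on $M$ grows exactly when an exact filter would trigger halving more than twice as often as doubling (Theorem 3). Finite mutual information suffices here. If $\Lambda>0$, the thresholds favour halving, and the floor and cap on $M$ are large enough, long windows select $M$ of order $\sqrt{\Lambda W}$, with an explicit law (Theorem 4).
4. **A limit for other rules.** Every rank-based rule that stays bounded for an exact filter satisfies $\sum_tM_t^{-2}=\infty$ almost surely (a.s.). If $\Lambda>0$, this is the only obstruction to following a nondecreasing schedule (Theorem 5).

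Several ingredients come from earlier work. Replacing one sampling step at a time is the method of [9], [10]; we apply it to ratios of probabilities of entire rank histories. Lemma 1 combines importance sampling estimates like those of [15] with a truncation like that of [16]. Comparison with a random walk is used for adaptive step sizes in [17]. Theorem 5 draws on the predictable form of Kakutani's dichotomy [18] and on tests of power one [19].

### C. Organization of the paper

Section II defines the model and the filter. Section III states the results on ranks, and Section IV applies them to the adaptation of $M$. Section V revisits the experiments of [1], and Section VI concludes. The longer proofs are in the appendices.

## II. Particle filtering with rank feedback

### A. The state space model

The signal $(X_t)_{t\ge0}$ is a Markov chain on a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, with initial law $\pi_0$ and kernel $\tau$. Given the signal, the observations $Y_t\in\mathbb R$ are independent, with densities $y\mapsto g_y(X_t)$. We assume that $g_y(x)>0$ everywhere and that the data are generated by this model. Probabilities refer to both the data and the algorithm.

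Write $\eta(\varphi)=\int\varphi\,d\eta$, and set
$$G_y(x)=\int_{-\infty}^yg_z(x)\,dz,\qquad \Psi_y(\eta)(dx)=\frac{g_y(x)\,\eta(dx)}{\eta(g_y)}.$$
The exact predictor and filter are $\xi_t=\pi_{t-1}\tau$ and $\pi_t=\Psi_{Y_t}(\xi_t)$. The variable $U_t=\xi_t(G_{Y_t})$ is uniform on $(0,1)$ and independent of $Y_{1:t-1}$.

### B. The adaptive filter

Fix $K\ge1$. A *rule* chooses an integer $M_t\ge2$ as a function of $t$ and the past ranks $A_{1:t-1}$.

**Algorithm 1.** Set $\hat\pi_0=\pi_0$. For $t\ge1$:

1. Draw $M_t$ independent particles from $\eta_t=\hat\pi_{t-1}\tau$, and let $\hat\xi_t$ be their empirical measure.
2. Draw $K$ independent fictitious observations with density $y\mapsto\hat\xi_t(g_y)$. Let $A_t$ be the number that are smaller than $Y_t$.
3. Set $\hat\pi_t=\Psi_{Y_t}(\hat\xi_t)$.

Step 1 is multinomial resampling followed by propagation. Let $\mathcal F_t$ be generated by the observations, particles and ranks up to time $t$. Given $\mathcal F_{t-1}$, the observation $Y_t$ has density $\xi_t(g_y)$ and is independent of $\hat\xi_t$. Define
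$$b_a(v)=(K+1)\binom Ka v^a(1-v)^{K-a},\qquad a=0,\dots,K,$$
so that $\int_0^1b_a=1$. Then
$$(K+1)\,P(A_t=a\mid\mathcal F_{t-1},\hat\xi_t,Y_t)=b_a\big(\hat\xi_t(G_{Y_t})\big).\tag{1}$$

## III. The information carried by the ranks

### A. A bound for every history

All our results use the following mixing assumption.

- $(\mathfrak M)$ There are a probability measure $\nu$ and $\varepsilon\in(0,1]$ such that $\tau(x,dx')=\tau(x,x')\nu(dx')$, with $\varepsilon\le\tau(x,x')\le\varepsilon^{-1}$.

Set $\lambda=1-\varepsilon^2$, with the convention $0^0=1$. Let $w_y=g_y/\nu(g_y)$, and let $\mathsf w=w_Y(X)$, where $X\sim\nu$ and $Y$ is an observation of $X$. Define the decreasing function
$$\zeta(M)=\frac1M+E\Big[1\wedge\frac{\mathsf w}M\Big],$$
which always tends to zero. Some results need one of two further assumptions.

- $(\mathfrak I)$ Finite mutual information: $E\log^+\mathsf w<\infty$.
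- $(\mathfrak V)$ Finite $\chi^2$-information: $\Gamma:=E\,\mathsf w<\infty$.

**Remark 1.** Assumption $(\mathfrak V)$ implies $(\mathfrak I)$ and gives $\zeta(M)\le(1+\Gamma)/M$. Since $\Gamma\le\int\sup_xg_y(x)\,dy$, it holds when a bounded function of the state is observed in additive Gaussian or Student noise.

The letter $C$ denotes finite constants that depend only on $\varepsilon$ and $K$, and also on $\Gamma$ where $(\mathfrak V)$ is assumed. Put
$$d_t(a)=(K+1)\,P(A_t=a\mid A_{1:t-1})-1,\qquad \bar d_t=\max_a|d_t(a)|.$$

**Theorem 1.** *Assume $(\mathfrak M)$. For every rule, every $t$, every history $A_{1:t-1}$ and every $a$,*
$$\bar d_t\le C\sum_{s=1}^t\lambda^{t-s}\zeta(M_s),\qquad 1+d_t(a)\ge\frac1C.$$

The proof is in Appendix A. Theorem 2 of [1] conditions on the particles, whose fluctuations have order $M^{-1/2}$. Theorem 1 conditions on what the rule can see. Under $(\mathfrak V)$, it shows that no history of ranks can predict those fluctuations at that order.

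**Corollary 1.** *Assume $(\mathfrak M)$ and $(\mathfrak V)$. The relative entropy of the law of $A_{1:T}$ with respect to the i.i.d. uniform law is at most $C\,E\sum_{t\le T}M_t^{-2}$. For constant $M$, the total variation distance between these laws is at most $C\sqrt T/M$.*

*Proof.* Relative entropy is at most the $\chi^2$-divergence, so the chain rule gives the bound $E\sum_{t\le T}\bar d_t^{\,2}$. Theorem 1 and Young's convolution inequality give, pathwise,
$$\sum_{t\le T}\bar d_t^{\,2}\le C\sum_{t\le T}M_t^{-2}.\tag{2}$$
Pinsker's inequality yields the last claim. ∎

### B. The first-order term

Consider the stationary version of the model, indexed by $\mathbb Z$, with $U_0$ computed from the infinite past $Y_{<0}$. For $k\ge0$, let
$$D_k(v)=P(U_0\le v\mid X_{-k},Y_{<0})-v,\qquad \ell_k=\frac{p(Y_{-k:-1}\mid X_{-k})}{p(Y_{-k:-1}\mid Y_{<-k})},$$
where $p$ denotes conditional densities and $\ell_0=1$. Define
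$$c_a=\sum_{k\ge0}E\Big[\ell_k\int_0^1\Big(\tfrac12b_a''(v)D_k(v)^2-b_a'(v)D_k(v)\Big)dv\Big],\qquad \Lambda=\frac1{K+1}\sum_{a=0}^Kc_a^2.\tag{3}$$

We call the times $s+1,\dots,s+L$ an *$M$-block* if the history $A_{1:s}$ commits the rule to $M$ particles at all of them. Let $O_a$ count the ranks equal to $a$ in the block, and put $Z_a=(K+1)O_a-L$. Pearson's statistic for the block is
$$\chi^2=\frac1{(K+1)L}\sum_aZ_a^2.$$
We write $\chi_K^2(\theta)$ for a noncentral chi-square variable with $K$ degrees of freedom and mean $K+\theta$.

**Theorem 2.** *Assume $(\mathfrak M)$ and $(\mathfrak V)$. The series in (3) converges, and the following statements hold.*

*(i) There is a function $\omega(M)\to0$, depending on the model and $K$, such that every $M$-block satisfies*
$$\Big|E[Z_a\mid A_{1:s}]-\frac{c_aL}M\Big|\le\frac{\omega(M)L}M+C.$$

*(ii) Take any sequence of rules, histories and $M$-blocks with $M\to\infty$. If $L/M^2\to\theta\in(0,\infty)$, the conditional law of $\chi^2$ converges to that of $\chi_K^2(\Lambda\theta)$. If $L/M^2\to\infty$ and $\Lambda>0$, then $\chi^2\to\infty$ in conditional probability.*

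**Proposition 1.** *Assume $(\mathfrak M)$ and $(\mathfrak V)$, and let $K\ge2$. With $F(y)=\nu(G_y)$ and $\sigma^2(y)=\operatorname{Var}_\nu(G_y)$,*
$$c_0\ge\frac{\varepsilon^2(K^3-K)}2\int_{\{F<\varepsilon\}}\Big(1-\frac F\varepsilon\Big)^{K-2}\sigma^2\,dF-\varepsilon^{-8}\lambda\Gamma.\tag{4}$$
*In particular, $\Lambda>0$ in each of the following cases.*

*(a) $\sigma^2\not\equiv0$, and $\varepsilon$ is close enough to $1$, depending on $\nu$, $g$ and $K$.*

*(b) The observation is $h(X_t)$ plus Gaussian noise, $h$ is bounded with an atomless law under $\nu$, and $K$ is large enough, depending on the model.*

Both results are proved in Appendix B.

**Remark 2.** Positivity of $\Lambda$ requires some hypothesis. If $K=1$ and the states are i.i.d., the ranks are exactly i.i.d. uniform for every $M$.

## IV. Long-run selection of the number of particles

### A. A fixed window

The *doubling rule* of [1] uses the levels $M=2^jM_{\min}$, $0\le j\le J$, with cap $M_{\max}=2^JM_{\min}$. Its thresholds satisfy $0<p_\ell<p_h<1$. Define $z_\ell>z_h$ by $P(\chi_K^2(0)\ge z_\ell)=p_\ell$ and $P(\chi_K^2(0)\ge z_h)=p_h$. After each window of $W$ steps, the level rises by one if $\chi^2\ge z_\ell$ and falls by one if $\chi^2\le z_h$. Moves outside $\{0,\dots,J\}$ are suppressed.

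Let $\alpha$ and $\beta$ be the probabilities of these two events for i.i.d. uniform ranks. They depend only on $K$, $W$ and the thresholds, and they tend to $p_\ell$ and $1-p_h$ as $W\to\infty$.

A *long-run distribution* is any limit point $f=(f_j)$, as $n\to\infty$, of the fractions of the first $n$ windows spent at each level. Its mean cost is $\bar M=\sum_jf_j2^jM_{\min}$.

**Theorem 3.** *Assume $(\mathfrak M)$, $(\mathfrak I)$ and $\alpha,\beta>0$. Put $q=\alpha/\beta$. Almost surely, every long-run distribution satisfies*
$$e^{-\Theta}\le\frac{f_j}{q^j\big/\sum_{i=0}^Jq^i}\le e^{\Theta}\quad(0\le j\le J),\qquad \Theta=CW\sum_{i\ge0}\zeta(2^iM_{\min}).$$
*The number $\Theta$ is finite, does not depend on $J$, and tends to zero as $M_{\min}\to\infty$. In particular, $\bar M$ is within a factor $e^{\Theta}$ of*
$$M_{\min}\,\frac{\sum_{j=0}^J(2q)^j}{\sum_{j=0}^Jq^j}.\tag{5}$$

The proof is in Appendix C. When $M_{\max}\to\infty$ with everything else fixed, (5) gives five regimes.

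| Ratio $q$ | $q<\frac12$ | $q=\frac12$ | $\frac12<q<1$ | $q=1$ | $q>1$ |
|---|---|---|---|---|---|
| Order of $\bar M$ | $1$ | $\log M_{\max}$ | $M_{\max}^{\log_2(2q)}$ | $M_{\max}/\log M_{\max}$ | $M_{\max}$ |

For $q\ge\frac12$, raising the cap therefore raises the mean cost without bound, however easy the filtering problem is.

### B. Long windows

For $x>0$, define
$$\alpha(x)=P\big(\chi_K^2(x^{-2})\ge z_\ell\big),\qquad \beta(x)=P\big(\chi_K^2(x^{-2})\le z_h\big).$$

**Theorem 4.** *Assume $(\mathfrak M)$, $(\mathfrak V)$, $\Lambda>0$ and $p_\ell+p_h<1$. Fix $M_{\min}$ large enough, depending on the model and $K$. Put $x_j=2^jM_{\min}/\sqrt{\Lambda W}$, and let $\rho$ be the probability distribution on $\mathbb Z$ determined by*
$$\rho_j\,\alpha(x_j)=\rho_{j+1}\,\beta(x_{j+1}).$$
*Let $W\to\infty$ with $M_{\max}/\sqrt W\to\infty$. Then, a.s., every long-run distribution, extended by zero, satisfies $\sum_j|f_j-\rho_j|\le o(1)$, where the bound is deterministic.*

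This is also proved in Appendix C. In the limit, the model enters only through the number $\Lambda$.

Since $\alpha(x)=p_\ell+O(x^{-2})$ and $\beta(x)=1-p_h+O(x^{-2})$, the limit law has the power tail
$$\rho_j\asymp x_j^{-\kappa}\quad(x_j\ge1),\qquad \kappa=\log_2\frac{1-p_h}{p_\ell}.$$

### C. Other rules

A rule can make $M_t$ grow at any speed by ignoring the ranks. To exclude this, call a rule *evidence-driven* if it produces an a.s. bounded sequence $(M_t)$ when fed i.i.d. uniform ranks. Such a rule would not add particles indefinitely to an exact filter.

**Theorem 5.** *Assume $(\mathfrak M)$ and $(\mathfrak V)$.*

*(i) When used in Algorithm 1, every evidence-driven rule satisfies $\sum_tM_t^{-2}=\infty$ a.s.*

*(ii) Suppose that $\Lambda>0$, and let $m_t\ge1$ be nondecreasing with $\sum_tm_t^{-2}=\infty$. There is an evidence-driven rule, which may depend on the model, such that a.s. $M_t\ge m_t$ for all large $t$.*

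The proof is in Appendix D. For example, when $\Lambda>0$, the growth rate $\sqrt{t\log t}$ can be sustained and the rate $\sqrt t\,\log t$ cannot.

## V. Numerical example

Formula (5) has no fitted parameter, so it can be compared directly with the averages in Tables III and V of [1]. We use the nominal ratio $q=p_\ell/(1-p_h)$ and the bounds in the captions of those tables. These are $2^7\le M\le2^{15}$ for the Lorenz system and $2^6\le M\le2^{14}$ for the growth model.

| $(p_\ell,p_h)$ | $q$ | Lorenz, reported | Formula (5) | Growth model, reported | Formula (5) |
|---|---|---|---|---|---|
| (0.4, 0.8) | 2 | 24951 | 21900 | 9739 | 10900 |
| (0.35, 0.75) | 7/5 | – | – | 7478 | 7650 |
| (0.35, 0.7) | 7/6 | 14840 | 10900 | – | – |
| (0.3, 0.7) | 1 | 8729 | 7270 | 6251 | 3630 |
| (0.3, 0.65) | 6/7 | – | – | 3168 | 2160 |
| (0.25, 0.65) | 5/7 | 2197 | 2130 | 2087 | 1070 |
| (0.2, 0.6) | 1/2 | 451 | 577 | 232 | 289 |

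In each experiment the reported costs vary by a factor of more than 40. Formula (5) uses nothing about either model, yet matches them within factors of 1.4 and 2, respectively.

This comparison is only an illustration. Neither model satisfies $(\mathfrak M)$, the reported runs are finite, and the nominal ratio ignores the discreteness of Pearson's statistic.

## VI. Conclusions

Under $(\mathfrak M)$ and $(\mathfrak V)$, the ranks of an $M$-particle filter provide $O(M^{-2})$ nats of evidence per step against its exactness. Well above $\sqrt W$ particles, the doubling rule behaves like a random walk driven by its thresholds. Its mean cost is bounded independently of the cap precisely when $\beta>2\alpha$.

We do not know whether $\Lambda$ can vanish when $K\ge2$ and the observations depend on the state. Our constants grow with $K$, so the statistic of [2] that corresponds to $K=\infty$ is not covered. Neither are models without strong mixing, or rules that inspect the particles themselves.

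## Appendix A. Proof of Theorem 1

Let $\mathcal P$ be the set of measures $\pi\tau$, where $\pi$ is a probability measure. Every $\eta\in\mathcal P$ satisfies $\varepsilon\nu\le\eta\le\varepsilon^{-1}\nu$. We write $\eta^M$ for the empirical measure of $M$ independent draws from $\eta$, and we discard the null set of $y$ with $\nu(g_y)=\infty$. Put
$$\delta_M(y)=\frac1M+\varepsilon^{-3}\,\nu\Big(w_y\Big(1\wedge\frac{w_y}M\Big)\Big).$$
If $Y$ has density $\xi(g_y)$ with $\xi\in\mathcal P$, then
$$E\,\delta_M(Y)\le\varepsilon^{-4}\zeta(M).\tag{6}$$

For $\delta>0$ and a bounded random variable $\Delta$, define the norm
$$N(\Delta)=\max\big\{\|\Delta\|_\infty,\ \delta^{-1/2}\|\Delta\|_2,\ \delta^{-1}|E\Delta|\big\}.$$
The Cauchy–Schwarz inequality gives $N(\Delta\Delta')\le N(\Delta)N(\Delta')$. Expanding a product therefore yields
$$N\Big(\prod_i(1+\Delta_i)-1\Big)\le\exp\Big(\sum_iN(\Delta_i)\Big)-1.\tag{7}$$

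In the next two lemmas we fix $\eta\in\mathcal P$ and $y$. We set $\varpi=\Psi_y(\eta)$, $\hat\varpi=\Psi_y(\eta^M)$ and $\delta=\delta_M(y)$.

**Lemma 1.** *For bounded $\varphi$, we have $N\big(\hat\varpi(\varphi)-\varpi(\varphi)\big)\le20\|\varphi\|_\infty$.*

*Proof.* Let $\|\varphi\|_\infty=1$, $\bar\varphi=\varphi-\varpi(\varphi)$ and $\Delta=\hat\varpi(\bar\varphi)$, so that $|\Delta|\le2$. Put
$$v=\frac{g_y}{\eta(g_y)},\qquad v'=v\,1_{\{v\le M\}},\qquad d=\eta\Big(v\Big(1\wedge\frac vM\Big)\Big).$$
Since $v\le w_y/\varepsilon$, we have $d\le1\wedge\delta$. Each of $\eta(v-v')$, $\eta(v'^2)/M$ and $M\eta(v>M)$ is at most $d$. Hence $Q_1=\eta^M(v'\bar\varphi)$ and $Q_2=1-\eta^M(v')$ satisfy
$$|EQ_1|\le2d,\qquad EQ_1^2\le8d,\qquad EQ_2^2\le2d.$$

Let $\Omega_0$ be the event that $v\le M$ at every particle. Then $P(\Omega_0^c)\le d$, and $\Delta=Q_1+\Delta Q_2$ on $\Omega_0$. It follows that
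$$\|\Delta\|_2\le\|Q_1\|_2+2\|Q_2\|_2+2\sqrt d\le8\sqrt d.$$
Finally,
$$|E\Delta|\le|EQ_1|+E|\Delta Q_2|+E\big[|\Delta-Q_1|;\Omega_0^c\big]\le(4+10\sqrt2)\,d.\qquad∎$$

Fix $n\ge1$, data $z_{1:n-1}$, and a positive function $\psi$ with $\sup\psi\le\varepsilon^{-2}\inf\psi$. An *$n$-step forecast* is a map of the form
$$\mathsf T(\pi)=E\big[\psi(X_{n-1})\mid Y_{1:n-1}=z_{1:n-1}\big],\qquad X_0\sim\pi.$$
The choices $\psi=\tau G_z$, $\psi=\tau(1-G_z)$ and $\psi=\tau(\cdot,x')$ give three examples. They are the predictive distribution function of $Y_n$, its complement, and the predictive density of $X_n$.

**Lemma 2.** *Let $\mathsf T$ be an $n$-step forecast.*

*(a) For all probability measures $\pi$ and $\pi'$, we have $|\mathsf T(\pi')/\mathsf T(\pi)-1|\le\varepsilon^{-2}\lambda^n$.*

*(b) We have $N\big(\mathsf T(\hat\varpi)/\mathsf T(\varpi)-1\big)\le C\lambda^n$.*

*Proof.* (a) This is the usual forgetting argument [9]. Given the data, $X_{0:n-1}$ is a Markov chain whose $i$-th kernel is
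$$\frac{\tau(x,dx')\varphi_i(x')}{\tau\varphi_i(x)},\qquad \varphi_i(x')=p(z_{i:n-1}\mid X_i=x').$$
This kernel does not depend on the initial law, and it dominates $\varepsilon^2\varphi_i\nu/\nu(\varphi_i)$. Therefore
$$|\mathsf T(\pi')-\mathsf T(\pi)|\le\lambda^{n-1}(\sup\psi-\inf\psi)\le\varepsilon^{-2}\lambda^n\inf\psi.$$

(b) Let $\ell(x)$ be proportional to $p(z_{1:n-1}\mid X_0=x)$, with $\varpi(\ell)=1$. Then $\ell\le\varepsilon^{-2}$. Write $\mathsf T(x)$ for the forecast from the point mass at $x$, and put
$$\varphi(x)=\ell(x)\big(\mathsf T(x)/\mathsf T(\varpi)-1\big).$$
Then $\varpi(\varphi)=0$, and $\|\varphi\|_\infty\le C\lambda^n$ by (a). By Bayes' formula, the variable to be bounded is $\Delta=\hat\varpi(\varphi)/\hat\varpi(\ell)$. It satisfies
$$\Delta=\hat\varpi(\varphi)-\Delta\,\big(\hat\varpi(\ell)-1\big).$$
Part (a) gives $\|\Delta\|_\infty\le C\lambda^n$. The identity and Lemma 1 then give $\|\Delta\|_2\le C\lambda^n\sqrt\delta$. Using them once more, with Cauchy–Schwarz, gives $|E\Delta|\le C\lambda^n\delta$. ∎

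Given data $y_{1:n}$, let $U_i(\eta)$ be the predictive distribution function of $Y_i$, evaluated at $y_i$ and computed exactly from $X_1\sim\eta$. Let $E_\xi$ average over data generated from $X_1\sim\xi$. For a word $\mathbf a=a_{1:n}$, define
$$R_{\mathbf a}(\xi,\eta)=E_\xi\prod_{i=1}^nb_{a_i}\big(U_i(\eta)\big),\qquad R^M_{\mathbf a}(\xi,\eta)=E\,R_{\mathbf a}(\xi,\eta^M).$$
Both equal $1$ for the empty word. Put $S_{\mathbf a}=R_{a_{1:n}}-R_{a_{1:n-1}}$, and define $S^M_{\mathbf a}$ in the same way from $R^M$. Under $E_\xi$ the $U_i(\xi)$ are i.i.d. uniform, so $R_{\mathbf a}(\xi,\xi)=1$.

**Lemma 3.** *For $M\ge2$ and every word $\mathbf a$ of length $n\ge1$, the following bounds hold on $\mathcal P^2$:*
$$R_{\mathbf a}\wedge R^M_{\mathbf a}\ge1/C,\qquad |S_{\mathbf a}|\le C\lambda^{n-1},$$
$$|R^M_{\mathbf a}-R_{\mathbf a}|\le C\zeta(M),\qquad |S^M_{\mathbf a}-S_{\mathbf a}|\le C\lambda^{n-1}\zeta(M).$$

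*Proof.* Let $B_i^*$, $B_i$ and $\hat B_i$ be the values of $b_{a_i}$ at $U_i(\xi)$, $U_i(\eta)$ and $U_i(\eta^M)$. Note that
$$E_\xi[B_i^*\mid Y_{1:i-1}]=1.\tag{8}$$

*Comparison.* Apply Lemma 2(a) to both $U_i$ and $1-U_i$. The ratio $B_i/B_i^*$ and its inverse are at most $(1+\varepsilon^{-2}\lambda^i)^K$. For $i\ge2$, the same holds for $\hat B_i/B_i^*$, with $\lambda^{i-1}$ in place of $\lambda^i$. Products of these ratios over distinct indices thus lie in $[1/C,C]$.

Together with (8), this gives $R_{\mathbf a}\ge1/C$ and $R^M_{\mathbf a}\ge C^{-1}E\,E_\xi\hat B_1$. It also gives the bound on $S_{\mathbf a}$, because (8) implies
$$S_{\mathbf a}=E_\xi\big[B_1\cdots B_{n-1}(B_n-B_n^*)\big].\tag{9}$$

*Lower bound for $R^M_{\mathbf a}$.* Fix $y_1$ and split the particles into two groups, each of size at least $M/3$. Let $V$ and $V'$ be the group averages of $G_{y_1}$. Then $U_1(\eta^M)\ge V/3$ and $1-U_1(\eta^M)\ge(1-V')/3$. Independence and Jensen's inequality give $E\hat B_1\ge3^{-K}B_1$. Since $E_\xi B_1\ge1/C$, the lower bound follows.

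*The effect of sampling.* Fix the data and take $\delta=\delta_M(y_1)$. We have $N(U_1(\eta^M)-U_1(\eta))\le1$, so expanding the polynomial $b_{a_1}$ gives
$$N(\hat B_1-B_1)\le C.\tag{10}$$
For $i\ge2$, both $U_i$ and $1-U_i$ are $(i-1)$-step forecasts from the measure updated by $y_1$. Lemma 2(b) and (7) give
$$N(\hat B_i/B_i-1)\le C\lambda^{i-1}.\tag{11}$$
Another application of (7) shows that
$$\hat B_1\cdots\hat B_n=B_2\cdots B_n\,(B_1+\Delta),\qquad N(\Delta)\le C.\tag{12}$$
Averaging over the particles, we obtain
$$\big|E[\hat B_1\cdots\hat B_n]-B_1\cdots B_n\big|\le C\,\delta_M(y_1)\,B_2^*\cdots B_n^*.$$
Integration over the data, using (8) and (6), proves the bound on $R^M_{\mathbf a}-R_{\mathbf a}$. For $n=1$ this is also the bound on $S^M_{\mathbf a}-S_{\mathbf a}$.

For $n\ge2$, write $\hat B_n-B_n^*=B_n^*(\varrho+\Delta')$, where $\varrho=B_n/B_n^*-1$. Both $|\varrho|$ and $N(\Delta')$ are at most $C\lambda^{n-1}$. Use (12) for the first $n-1$ factors, and note that
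$$N\big((B_1+\Delta)(\varrho+\Delta')-B_1\varrho\big)\le C\lambda^{n-1}.$$
After averaging over the particles, sampling therefore changes the integrand of (9) by at most $C\lambda^{n-1}\delta_M(y_1)B_2^*\cdots B_n^*$. Integrate as before. ∎

*Proof of Theorem 1.* Fix a word $a_{1:t}$, which determines $M_1,\dots,M_t$. For functions $H$ on $\mathcal P^2$, put
$$\mathcal L_s(H)=(K+1)^{s-1}E\big[H(\xi_s,\eta_s);\,A_{1:s-1}=a_{1:s-1}\big].$$
By (1) and the filter recursion,
$$\mathcal L_s\big(R^{M_s}_{a_{s:r}}\big)=\mathcal L_{s+1}\big(R_{a_{s+1:r}}\big),\qquad s\le r\le t.\tag{13}$$
Taking $r=s$ and using Lemma 3 gives $\mathcal L_{s+1}(1)\ge\mathcal L_s(1)/C$. Hence every history has positive probability, and $1+d_t(a_t)\ge1/C$.

Now define
$$x_s=\frac{\mathcal L_s(S_{a_{s:t}})}{\mathcal L_s(R_{a_{s:t-1}})},\qquad x_s'=\frac{\mathcal L_s(S^{M_s}_{a_{s:t}})}{\mathcal L_s(R^{M_s}_{a_{s:t-1}})}.$$
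We have $x_1=0$, because $\eta_1=\xi_1$. By (13), $x_s'=x_{s+1}$ for $s<t$, and $x_t'=d_t(a_t)$.

Divide all numerators and denominators by $\mathcal L_s(1)$ and apply Lemma 3. The denominators are then at least $1/C$ and differ by at most $C\zeta(M_s)$. The numerator of $x_s$ has absolute value at most $C\lambda^{t-s}$, and the two numerators differ by at most $C\lambda^{t-s}\zeta(M_s)$. Thus
$$|x_s'-x_s|\le C\lambda^{t-s}\zeta(M_s).$$
Summing over $s$ completes the proof. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

Fix $a$. For $k\ge0$ and data $\mathbf y=y_{1:k+1}$, define
$$\phi_k^M(\eta,\mathbf y)=M\,E\big[b_a(U_{k+1}(\eta^M))-b_a(U_{k+1}(\eta))\big],\qquad \Phi_k^M(\xi,\eta)=E_\xi\,\phi_k^M(\eta,Y_{1:k+1}).$$
By (10), (11) and $(\mathfrak V)$,
$$|\phi_k^M|\le C\lambda^k\big(1+\nu(w_{y_1}^2)\big),\qquad |\Phi_k^M|\le C\lambda^k.\tag{14}$$

Let $\ell(x)=p(y_{1:k}\mid X_1=x)$, with $\ell=1$ when $k=0$, and let
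$$u(x)=P(Y_{k+1}\le y_{k+1}\mid X_1=x,\ Y_{1:k}=y_{1:k}).$$
Then $U:=U_{k+1}(\eta)=\eta(\ell u)/\eta(\ell)$. Set
$$\phi_k(\eta,\mathbf y)=\frac{\eta\Big(\ell^2\big[\frac12b_a''(U)(u-U)^2-b_a'(U)(u-U)\big]\Big)}{\eta(\ell)^2},\qquad \Phi_k(\xi,\eta)=E_\xi\,\phi_k(\eta,Y_{1:k+1}).$$

**Lemma 4.** *For each $k$, $\Phi_k^M\to\Phi_k$ uniformly on $\mathcal P^2$. The limit $\Phi_k$ is uniformly continuous in total variation.*

*Proof.* By $(\mathfrak V)$, we have $\ell\in L^2(\nu)$ for almost every $\mathbf y$. Fix such data, and put $\mathbf z=(\ell,\ell u)$ and $H(z_1,z_2)=b_a(z_2/z_1)$.

The function $H$ is bounded on the cone $\{0\le z_2\le z_1,\ z_1>0\}$. The points $\eta(\mathbf z)$, for $\eta\in\mathcal P$, lie in a compact subset of this cone, near which $H$ is smooth. At an increment $\mathbf e$ that stays in the cone, the second-order Taylor remainder is thus at most $C_{\mathbf y}(|\mathbf e|^2\wedge|\mathbf e|^3)$, uniformly in $\eta$. For $\mathbf e=(\eta^M-\eta)(\mathbf z)$, the linear term has mean zero and the quadratic term has mean $\phi_k/M$.

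To bound the remainder, write $\mathbf z=\mathbf z'+\mathbf z''$, with $\mathbf z'$ bounded and $\nu(|\mathbf z''|^2)$ arbitrarily small. The corresponding increments satisfy
$$|\mathbf e|^2\wedge|\mathbf e|^3\le8|\mathbf e'|^3+4|\mathbf e''|^2,$$
$$E|\mathbf e'|^3=O(M^{-3/2}),\qquad M\,E|\mathbf e''|^2\le\varepsilon^{-1}\nu(|\mathbf z''|^2),$$
uniformly in $\eta$. Hence $\phi_k^M(\cdot,\mathbf y)\to\phi_k(\cdot,\mathbf y)$ uniformly on $\mathcal P$.

For every $\varphi\in L^1(\nu)$, the map $\eta\mapsto\eta(\varphi)$ is uniformly continuous on $\mathcal P$, because the densities are uniformly bounded. So are $\phi_k(\cdot,\mathbf y)$ and, as a function of $\xi$, the density of $\mathbf y$ under $E_\xi$. That density is at most $\varepsilon^{-1}$ times the density under $E_\nu$. Both claims now follow from (14) and dominated convergence. ∎

*Proof of Theorem 2(i).* Let $\bar\xi$ be the predictor of the stationary model. Given the observations up to $y_k$, the posterior of the first state is $\ell\bar\xi/\bar\xi(\ell)$, and $U$ is uniform. Shift time so that the last observation is $Y_0$. Then $u-U$ becomes $D_k(U)$, viewed as a function of $X_{-k}$. It follows that $E\,\Phi_k(\bar\xi,\bar\xi)$ is the $k$-th term of (3). By (14), the series converges and $|c_a|\le C$.

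Let $t$ belong to an $M$-block that starts after time $s$. Begin with the exact recursion from $\eta_{s+1}$, and insert the sampling steps one at a time. Lemma 2(a) controls the initial term, so
$$(K+1)P(A_t=a\mid\mathcal F_s)-1=O(\lambda^{t-s})+\frac1M\sum_{k=0}^{t-s-1}E\big[\Phi_k^M(\xi_{t-k},\eta_{t-k})\mid\mathcal F_s\big].\tag{15}$$

Two estimates identify the limit of this sum. First, apply the same telescoping to the predictive density of the state. Lemma 2 and (6) give, for $s<r\le t$,
$$E\big[\|\eta_r-\xi_r\|_{TV}\mid\mathcal F_s\big]\le C\big(\lambda^{r-s}+M^{-1/2}\big).$$

Second, let $n=\lfloor(r-s)/2\rfloor$. Given $\mathcal F_s$, the minorization $\tau\ge\varepsilon\nu$ couples the model with a stationary copy. With probability at least $1-(1-\varepsilon)^n$, their observations agree after time $s+n$. On that event, Lemma 2(a) shows that their predictors at time $r$ differ by at most $C\lambda^n$ in total variation.

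These estimates, Lemma 4 and (14) show that the sum in (15) tends to $c_a$ as $M\wedge(t-s)\to\infty$, uniformly in the past. Its error is thus at most $\omega(M\wedge(t-s))$, for some nonincreasing $\omega\le C$ that tends to zero.

Now sum (15) over the block. The errors from times with $t-s<M$ total at most $C$, as do the geometric terms. Taking expectations given $A_{1:s}$ proves (i). ∎

*Proof of Theorem 2(ii).* All expectations are conditional on $A_{1:s}$. Write
$$Z_a=\mathcal M_a+\sum_td_t(a),\qquad \mathcal M_a=\sum_t\big((K+1)1_{\{A_t=a\}}-1-d_t(a)\big),$$
with sums over the block. The terms of $\mathcal M_a$ are bounded martingale differences. Theorem 1 gives $\bar d_t\le C(M^{-1}+\lambda^{t-s})$. Therefore
$$\|\mathcal M_a\|_2\le C\sqrt L,\qquad \sum_t\bar d_t\le C(1+L/M).\tag{16}$$

Suppose that $L\ge M$. Split the block into at most $2\sqrt{L/M}$ sub-blocks of length at most $\lceil\sqrt{ML}\rceil$. Each is itself an $M$-block. By (16), the sum of $d_t(a)$ over a sub-block is bounded by $C\sqrt{L/M}$. Its mean given the preceding ranks is described by (i). After subtraction of these conditional means, the sub-block sums are orthogonal. Hence
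$$\Big\|\sum_td_t(a)-\frac{c_aL}M\Big\|_2\le\frac{\omega(M)L}M+C\Big(\frac LM\Big)^{3/4}.\tag{17}$$

If $L/M^2\to\theta\in(0,\infty)$, then (17) gives $L^{-1/2}\sum_td_t(a)\to\sqrt\theta\,c_a$ in $L^2$. By (16), the predictable covariance of $L^{-1/2}(\mathcal M_a)_a$ tends to $(K+1)I-\mathbf 1\mathbf 1^\top$. The increments tend uniformly to zero, so the martingale central limit theorem [18] gives a Gaussian limit with this covariance.

Since $\sum_ab_a$ is constant, $\sum_ac_a=0$. The limit law of $\chi^2$ is therefore that of $\chi_K^2(\Lambda\theta)$.

For $L\ge M^2$, (16) and (17) give
$$\Big\|\frac MLZ_a-c_a\Big\|_2\le\omega(M)+C\Big(\frac{M^2}L\Big)^{1/4}.\tag{18}$$
Choosing $a$ with $c_a\ne0$ proves the last assertion. ∎

*Proof of Proposition 1.* The function $b_0(v)=(K+1)(1-v)^K$ is convex, and $\int_0^1v|b_0'(v)|\,dv=1$. For $k\ge1$, Lemma 2(a) gives $|D_k(v)|\le\varepsilon^{-2}\lambda^kv$. Moreover,
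$$\ell_k\le\varepsilon^{-3}w_{Y_{-k}}(X_{-k}),\qquad\text{so}\qquad E\ell_k\le\varepsilon^{-4}\Gamma.$$
The terms of (3) with $k\ge1$ thus sum to at least $-\varepsilon^{-8}\lambda\Gamma$.

The term $k=0$ equals
$$\tfrac12E\big[b_0''(\xi_0(G_{Y_0}))\operatorname{Var}_{\xi_0}(G_{Y_0})\big],$$
where $\xi_0$ is the stationary predictor. We have $\xi_0(G_y)\le F(y)/\varepsilon$ and $\operatorname{Var}_{\xi_0}(G_y)\ge\varepsilon\sigma^2(y)$. The law of $Y_0$ also dominates $\varepsilon\,dF$. This proves (4). Case (a) follows by letting $\varepsilon\uparrow1$, since $\sigma^2$ is continuous and $F$ has a positive density.

In case (b), choose a set $B=\{h<z\}$ of arbitrarily small positive $\nu$-measure. As $y\to-\infty$, the Gaussian tail ratio shows that the probability measure $G_y\nu/F(y)$ gives $B$ a mass tending to one. By Cauchy–Schwarz,
$$\liminf_{y\to-\infty}\frac{\nu(G_y^2)}{F(y)^2}\ge\frac1{\nu(B)}.$$
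Hence $\sigma^2/F^2\to\infty$ as $y\to-\infty$. For every $v_0\in(0,\varepsilon)$,
$$K^3\int_0^{v_0}v^2(1-v/\varepsilon)^{K-2}\,dv\to2\varepsilon^3\qquad(K\to\infty).$$
The first term of (4) therefore tends to infinity with $K$. ∎

## Appendix C. Proofs of Theorems 3 and 4

The sequence of levels need not be Markov, so we count crossings.

**Lemma 5.** *Suppose that, given any history at the start of a window at level $j$, the events $\{\chi^2\ge z_\ell\}$ and $\{\chi^2\le z_h\}$ have probabilities in $[\alpha_j^-,\alpha_j^+]$ and $[\beta_j^-,\beta_j^+]$. Almost surely, every long-run distribution satisfies*
$$\alpha_j^-f_j\le\beta_{j+1}^+f_{j+1},\qquad \beta_{j+1}^-f_{j+1}\le\alpha_j^+f_j\qquad(0\le j<J).$$

*Proof.* In $n$ windows, the numbers of moves $j\to j+1$ and $j+1\to j$ differ by at most one. By the strong law for bounded martingale differences, each count differs from the sum of its conditional probabilities by $o(n)$. Divide by $n$ and pass to the limit point. ∎

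*Proof of Theorem 3.* During a window at level $j$, we have $M_{t-k}\ge2^{(j-k)_+}M_{\min}$. The two bounds of Theorem 1 give
$$|\log(1+d_t(a))|\le C\gamma_j,\qquad \gamma_j=\sum_{k\ge0}\lambda^k\zeta\big(2^{(j-k)_+}M_{\min}\big).$$
Every word of $W$ ranks therefore has conditional probability within a factor $e^{CW\gamma_j}$ of its uniform probability. By Lemma 5, all the $f_j$ are positive and
$$\Big|\log\frac{f_{j+1}}{qf_j}\Big|\le CW(\gamma_j+\gamma_{j+1}).$$
Furthermore,
$$\sum_{j\ge0}\gamma_j\le\sum_{k\ge0}(k+1)\lambda^k\ \sum_{i\ge0}\zeta(2^iM_{\min}).$$
Summing the logarithmic bounds and normalizing proves the estimate for $f_j$.

Finally, $\sum_{i\ge0}(1\wedge x2^{-i})\le3+\log_2^+x$. Under $(\mathfrak I)$ this makes $\Theta$ finite, and dominated convergence gives $\Theta\to0$ as $M_{\min}\to\infty$. ∎

*Proof of Theorem 4.* Choose $\vartheta<1$ larger than both $1/3$ and $p_\ell/(1-p_h)$.

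*High levels.* We have $M_{t-k}\ge2^{-1-k/W}M_t$, and $\lambda2^{1/W}\le(1+\lambda)/2$ for large $W$. Theorem 1 then gives $\bar d_t\le C/M_t$. As in Corollary 1, the conditional law of the ranks in a window is within $C\sqrt W/M$ of uniform in total variation.

By Lemma 5, there is $x^*$ such that $f_{j+1}\le\vartheta f_j$ whenever $x_j\ge x^*$ and $W$ is large.

*Low levels.* Choose $a$ with $c_a\ne0$, and take $M_{\min}$ so large that $\omega(M_{\min})\le|c_a|/8$. If $M/\sqrt W$ is small enough, the right side of (18), with $L=W$, is at most $|c_a|/4$. By Chebyshev's inequality,
$$\chi^2\ge\frac{c_a^2W}{4(K+1)M^2}$$
with conditional probability at least $3/4$. This lower bound exceeds $z_\ell$ when $M/\sqrt W$ is small enough.

By Lemma 5, there is $x_*>0$ such that $f_j\le f_{j+1}/3$ whenever $x_{j+1}\le x_*$ and $W$ is large.

*Intermediate levels.* After enlarging $[x_*,x^*]$, the distribution $\rho$ obeys the same two geometric bounds. Both $f$ and $\rho$ thus put arbitrarily little mass outside $\{j:x_j\in I\}$ when the compact interval $I\subset(0,\infty)$ is large. This holds uniformly for large $W$.

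The number of $j$ with $x_j\in I$ is bounded, and these levels lie strictly between $0$ and $J$ for large $W$. By Theorem 2(ii) and a subsequence argument, their conditional up and down probabilities are $\alpha(x_j)+o(1)$ and $\beta(x_j)+o(1)$, uniformly in the history. The functions $\alpha(\cdot)$ and $\beta(\cdot)$ are bounded away from zero on $I$. Lemma 5 therefore gives
$$\frac{f_{j+1}}{f_j}=(1+o(1))\,\frac{\rho_{j+1}}{\rho_j}$$
on these levels. Let $W\to\infty$, and then let $I$ increase to $(0,\infty)$. ∎

## Appendix D. Proof of Theorem 5

*Part (i).* Let $P$ be the law of the rank sequence, and let $Q$ be the i.i.d. uniform law. Their likelihood ratio up to time $t$ is
$$\mathcal R_t=\prod_{s\le t}\big(1+d_s(A_s)\big).$$
Let $\mathcal E=\{\sum_tM_t^{-2}<\infty\}$. For an evidence-driven rule, $Q(\mathcal E)=0$.

Since $\sum_ad_s(a)=0$, the variable $d_s(A_s)$ has conditional $P$-mean $(K+1)^{-1}\sum_ad_s(a)^2$. Its conditional mean and variance are thus both at most $\bar d_s^{\,2}$. By (2), these are summable on $\mathcal E$, so $\sum_sd_s(A_s)$ converges $P$-a.s. on $\mathcal E$.

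As $\log\mathcal R_t\le\sum_{s\le t}d_s(A_s)$, we obtain $\sup_t\mathcal R_t<\infty$ $P$-a.s. on $\mathcal E$. The part of $P$ that is singular to $Q$ is carried by $\{\limsup_t\mathcal R_t=\infty\}$ [18, Ch. VII, §6]. Hence $P(\mathcal E)=0$.

*Part (ii).* Choose $a$ with $c_a\ne0$. Choose $M_0$ such that $\omega(M)+C/M\le|c_a|/2$ for $M\ge M_0$, where $C$ is the constant of Theorem 2(i). After increasing $m_t$ by bounded factors, we may assume that every $m_t$ is a power of two and at least $M_0\vee2$.

The rule works in consecutive blocks and keeps two totals, starting from $\Sigma_0=V_0=0$. Suppose that block $n$ starts at time $t$.

1. If $n=1$ or $|\Sigma_{n-1}|>V_{n-1}^{2/3}$, set $M=m_t$. Otherwise keep the previous $M$.
2. Use a block of length $L=M^2$. If $M=m_t$, shorten it when necessary so that it ends before the schedule next increases.
3. With $v_n=L/M^2$, set $V_n=V_{n-1}+v_n$ and $\Sigma_n=\Sigma_{n-1}+Z_a/M$.

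Since $M_t\le m_t$, we have $V_n\to\infty$. At most one block is shortened for each value of $M$, so the sum of $1/M$ over shortened blocks is at most $1$.

Let $\mu_n$ be the sum of the conditional means of the first $n$ increments of $\Sigma$. Under $P$, Theorem 2(i) gives
$$|\mu_n-c_aV_n|\le\tfrac12|c_a|V_n+C.$$
Under $Q$, we have $\mu_n=0$.

Under either law, the $n$-th increment has conditional variance at most $Cv_n$, by (16) and $L\le M^2$. The sequence $V_n$ is predictable, and $\sum_nv_nV_n^{-4/3}<\infty$. Martingale convergence and Kronecker's lemma give
$$\Sigma_n-\mu_n=o\big(V_n^{2/3}\big)\quad\text{a.s.}$$

Under $Q$, the inequality in step 1 eventually always fails, so the rule is evidence-driven. Under $P$, it eventually always holds. Step 2 then ensures that $M_t=m_t$ for all large $t$. ∎

## References

[1] V. Elvira, J. Míguez and P. M. Djurić, "Adapting the number of particles in sequential Monte Carlo methods through an online scheme for convergence assessment," *IEEE Trans. Signal Process.*, vol. 65, pp. 1781–1794, 2017. arXiv:1509.04879.

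[2] V. Elvira, J. Míguez and P. M. Djurić, "On the performance of particle filters with adaptive number of particles," *Stat. Comput.*, vol. 31, 2021. arXiv:1911.01383.

[3] N. Gordon, D. Salmond and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proc. F*, vol. 140, 1993.

[4] D. Fox, "Adapting the sample size in particle filters through KLD-sampling," *Int. J. Robot. Res.*, vol. 22, 2003.

[5] A. Lee and N. Whiteley, "Variance estimation in the particle filter," *Biometrika*, vol. 105, 2018.

[6] P. M. Djurić and J. Míguez, "Assessment of nonlinear dynamic models by Kolmogorov–Smirnov statistics," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[7] T. M. Hamill, "Interpretation of rank histograms for verifying ensemble forecasts," *Mon. Weather Rev.*, vol. 129, 2001.

[8] J. Bröcker, "Assessing the reliability of ensemble forecasting systems under serial dependence," arXiv:1804.05770, 2018.

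[9] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[10] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[11] P. Del Moral, A. Doucet and G. W. Peters, "Sharp propagation of chaos estimates for Feynman–Kac particle models," *Theory Probab. Appl.*, vol. 51, 2007.

[12] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola, "On the forgetting of particle filters," arXiv:2309.08517, 2023.

[13] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[14] P. Del Moral, M. Gerber and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[15] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, "Importance sampling: intrinsic dimension and computational cost," *Statist. Sci.*, vol. 32, 2017.

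[16] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[17] B. Jin, K. Scheinberg and M. Xie, "Sample complexity analysis for adaptive optimization algorithms with stochastic oracles," arXiv:2303.06838, 2023.

[18] A. N. Shiryaev, *Probability*, 2nd ed. Springer, 1996.

[19] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.
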